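# The Fastest Perigee Lowering of a Planar Laser Ablation Formation with Exclusive Laser and Thruster Operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power-limited chaser that deorbits debris by laser ablation must turn its laser off whenever it thrusts to follow the target. This paper determines how much time that restriction costs in lowering the perigee. The motion is planar and unperturbed, the ablation force is retrograde, the thruster is steerable, and the total laser time is not capped. Let $\varepsilon$ be the ratio of the ablation acceleration to the thruster acceleration.

In the linear near-circular model, the optimum over all controls is found for $\varepsilon\le1/8$. It has one thruster arc per revolution, centered on the *perigee*. As $\varepsilon\to0$, it loses a fraction asymptotic to $(4\sqrt\pi/3)\varepsilon^{3/2}$ of the rate of uninterrupted irradiation, whereas along-track thrusting loses at least $\varepsilon/(1+\varepsilon)$. The trade-off with propellant is obtained to first order in $\varepsilon$ for budgets above the ablation acceleration. For a fixed transfer in the nonlinear two-body problem, in the low-thrust limit, the least time penalty is $(C+o(1))\varepsilon^{5/2}$, where $C$ is an explicit function of the final eccentricity. For the hardware of Isobe et al., the linear model shows that their faster strategy can be improved by more than 17%, but not by 18%.

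## 1. Introduction

Large derelict objects in low Earth orbit are a long-term source of fragments, which motivates their active removal (Liou, 2011). Laser ablation can move such an object without touching it. The available force is below a millinewton (Tsuno et al., 2020), so the chaser has to accompany its target through thousands of revolutions (Shirasawa et al., 2021).

Isobe et al. (2026a) formulated this flight for a chaser that cannot run its laser and its electric thruster together. They solved four closure equations for two strategies, with laser duties of about one half, and left the optimization of time and fuel open. Isobe et al. (2026b) treated an uncertain ablation force. The half-orbit laser arc comes from Fukii et al. (2022), who compared four arcs about the apogee under a cap on the total laser time, assuming ideal formation keeping.

For a single spacecraft, low-thrust maneuvers are well understood through the primer vector (Lawden, 1963), analytical steering laws (Pollard, 2000), and averaging (Bombrun and Pomet, 2013; Lifset and Russell, 2025). Huang et al. (2022) designed a suboptimal steering law for lowering the perigee. For formations, moment duality (Neustadt, 1964) underlies the reachable-set solutions of Chernick and D'Amico (2021), which Hunter and D'Amico (2022) extended to thrust combined with differential drag. The duality and averaging methods used below come from this literature. Those studies do not address two spacecraft that share their operating time and must make the same transfer.

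This paper solves that problem with the perigee radius as the objective. Retrograde thrust at an angle $u$ from the perigee lowers it at a rate of order $u^2$, while radial thrust does so at a rate of order $|u|$. Time near the perigee is therefore worth much more to the steerable chaser than to the laser. Three results follow.

1. In the near-circular model with $\varepsilon\le1/8$, the optimal control is identified exactly, and its loss is of order $\varepsilon^{3/2}$ (Theorem 1).
2. If the mean thrust acceleration is limited to a fixed multiple $m>1$ of the ablation acceleration, the least loss is asymptotic to $\varepsilon m\big(1-\sqrt{(m^2-1)/(m^2+3)}\big)$ (Theorem 2).
3. For a fixed two-body transfer in the low-thrust limit, the penalty falls to order $\varepsilon^{5/2}$, with a sharp constant (Theorem 3).

Section 2 states the models. Sections 3 and 4 treat the near-circular and nonlinear problems. Section 5 evaluates the bounds, and Section 6 concludes. Two supporting proofs are in the appendices.

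## 2. Preliminaries

### 2.1 Assumptions

Let $\alpha$ and $\beta$ be the constant full accelerations due to ablation and electric thrust, and put $\varepsilon=\alpha/\beta$. In the radial and transverse axes of each spacecraft, the accelerations are

$$
\text{target: }\alpha\,(0,-\ell),\qquad \text{chaser: }\beta\,(w_R,-w_B),\qquad 0\le\ell\le1,\quad |w|\le\gamma:=1-\ell. \tag{1}
$$

The subscript $B$ stands for braking. All measurable controls are allowed, so the bounds cover every exclusive schedule, however often it switches. The schedules constructed below have $\ell\in\{0,1\}$. Brackets $\langle\cdot\rangle$ denote the mean over whole revolutions.

### 2.2 Relative motion

The near-circular model uses the Gauss variational equations with constant mean motion $n$. Time is measured by the argument of latitude $u$, and length in units of $\alpha/n^2$. The relative orbital elements (ROE; D'Amico, 2010) are taken as target minus chaser and multiplied by the semi-major axis. They satisfy

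$$
\begin{aligned}
\delta a'&=2g_T, & \delta e_x'&=2g_T\cos u+g_R\sin u,\\
\delta\lambda'&=-\tfrac32\delta a-2g_R, & \delta e_y'&=2g_T\sin u-g_R\cos u,
\end{aligned}\tag{2}
$$

where $g_T=-\ell+w_B/\varepsilon$ and $g_R=-w_R/\varepsilon$. A schedule is *closed* if all four ROE return to their initial values.

Call a $2\pi$-periodic schedule *symmetric* if $\ell$ and $w_B$ are even and $w_R$ is odd. Started at $u=0$ with $\delta a=0$, it is closed as soon as $\delta a$ and $\delta e_x$ return. Indeed, $\delta a$ is then odd and periodic, so $\delta\lambda'$ and $\delta e_y'$ are both odd.

Let $D$ be the drop of the target's perigee radius $a(1-e)$ in $M$ revolutions. Measure $u$ from its final eccentricity vector, and put $z=1-\cos u$. Since $(a-ae_x)'=-2\ell z$ and initially $e_x\le e$,

$$
\eta:=\frac{D}{4\pi M}\le\langle\ell z\rangle. \tag{3}
$$

Equality holds if the initial orbit is circular or has its perigee at $u=0$. Uninterrupted irradiation gives $\eta=1$.

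### 2.3 Orbital motion

For the nonlinear problem, the gravitational parameter and the required final perigee radius are both set to 1. Let $x\le y$ be the perigee and apogee radii and $E\in[-\pi,\pi]$ the eccentric anomaly. In this model, put

$$
z=1-\cos E,\quad a=\frac{x+y}2,\quad r=x+\frac{y-x}2z,\quad h=\sqrt{\frac{xy}a},
$$
$$
P=hz(r+x),\qquad Q=h(2-z)(r+y).
$$

The orbital energy equals $h^2/(2x^2)-1/x$, and likewise with $y$. Differentiating under an acceleration $(f_R,f_T)$ gives

$$
\frac ra\dot x=Pf_T-\frac{x^2\sin E}{\sqrt a}f_R,\qquad
\frac ra\dot y=Qf_T+\frac{y^2\sin E}{\sqrt a}f_R. \tag{4}
$$

The mean anomaly has differential $(r/a)\,dE$. With primes for derivatives in $s=\alpha t$ and brackets for means in $E$, the averaged motion of the target is therefore

$$
x'=-\langle\ell P\rangle,\qquad y'=-\langle\ell Q\rangle. \tag{5}
$$

The chaser has the same rates when

$$
\varepsilon\langle\ell P\rangle=\Big\langle Pw_B+\frac{x^2\sin E}{\sqrt a}w_R\Big\rangle,\qquad
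\varepsilon\langle\ell Q\rangle=\Big\langle Qw_B-\frac{y^2\sin E}{\sqrt a}w_R\Big\rangle. \tag{6}
$$

A solution of (5) is called a *free transfer*. If (6) also holds, it is a *formation transfer*. A *gap* $\sigma$ means that the laser is off exactly for $|E|<\sigma$.

## 3. Limits of near-circular deorbit

### 3.1 Formulation

For any constant $k$, Eq. (2) gives

$$
\varepsilon\,[\delta e_x-(1+k)\delta a]'=2\varepsilon(z+k)\ell-w_R\sin u-2(z+k)w_B. \tag{7}
$$

Suppose first that a closed schedule uses only along-track thrust. Taking $k=0$ gives $\varepsilon\langle\ell z\rangle=\langle zw_B\rangle\le1-\langle\ell z\rangle$, and hence

$$
\eta\le\frac1{1+\varepsilon}\qquad(w_R\equiv0). \tag{8}
$$

For general steering, the thrust terms in (7) are bounded by $|w|N_k$, where

$$
N_k=\sqrt{\sin^2u+4(z+k)^2}=\sqrt{3z^2+(8k+2)z+4k^2}.
$$

Direct differentiation gives $d^2N_k/dz^2=-(4k^2+8k+1)/N_k^3$. Thus

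$$
N_k\text{ is concave in }z\in[0,2]\quad\text{for }k\ge k_0:=\tfrac{\sqrt3}2-1. \tag{9}
$$

### 3.2 Analytical solution

Consider the symmetric schedule that irradiates for $\sigma<|u|\le\pi$ and applies the full thrust

$$
(w_R,w_B)=\frac{(\sin u,\;2(z+k))}{N_k}\qquad\text{for }|u|<\sigma. \tag{10}
$$

By (2) and (7), it is closed if

$$
\int_0^\sigma w_B\,du=\varepsilon(\pi-\sigma),\qquad
\int_0^\sigma(w_R\sin u+2zw_B)\,du=2\varepsilon(\pi-\sigma+\sin\sigma). \tag{11}
$$

Define $\sigma_-$ and $\sigma_+$ as the unique roots in $(0,\pi)$ of

$$
\int_0^{\sigma_-}N_0\,du=2\varepsilon(\pi-\sigma_-+\sin\sigma_-),\qquad
\sigma_+^2=\varepsilon^2\Big[(\pi-\sigma_+)^2+4\pi^2\cot^2\frac{\sigma_+}2\Big]. \tag{12}
$$

**Theorem 1.** *Let $0<\varepsilon\le1/8$. Equations (10)–(11) have a solution with $\sigma_-\le\sigma\le\sigma_+$ and $k_0<k<0$. Put*

$$
\eta^*=1-\frac{\sigma-\sin\sigma}\pi.
$$

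*In the near-circular model, every schedule of $M$ revolutions satisfies*

$$
D\le4\pi M\eta^*+2\varepsilon\big(|\Delta\delta a|+\|\Delta\delta\boldsymbol e\|\big), \tag{13}
$$

*where $\Delta$ denotes the net change. From a circular orbit and any formation with $\delta a=0$, schedule (10) is closed and attains equality. As $\varepsilon\to0$,*

$$
\sigma=2\sqrt{\pi\varepsilon}\,(1+O(\varepsilon)),\qquad
\eta^*=1-\frac{4\sqrt\pi}3\varepsilon^{3/2}+O(\varepsilon^{5/2}). \tag{14}
$$

*Proof.* The solution $(\sigma,k)$ is constructed in Appendix A. Let $\ell^*$ be its laser schedule, and set $H(z)=N_k+2\varepsilon(z+k)$.

Since $k\ne0$ and $N_k\ge2|z+k|$, we have $H\ge(1-\varepsilon)N_k>0$ on $[0,2]$. By (9), $H$ is concave. As $H(0)>0$, the ratio $z/H(z)$ is strictly increasing. Let $c$ be its value at $u=\sigma$. Then $0<c\le2/H(2)<1$. The function $z-cH$ is negative on the thruster arc and positive on the laser arc, so every $\ell$ satisfies

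$$
\int(\ell-\ell^*)(z-cH)\,du\le0. \tag{15}
$$

From (7) and $|w|\le1-\ell$,

$$
\ell H-N_k\le\varepsilon\,[\delta e_x-(1+k)\delta a]',
$$

with equality for the closed schedule (10). Integrating over $M$ revolutions gives

$$
\int(\ell-\ell^*)H\,du\le\varepsilon\big(|\Delta\delta a|+\|\Delta\delta\boldsymbol e\|\big).
$$

Multiply this by $c$ and add (15). Since $\langle\ell^*z\rangle=\eta^*$, Eq. (3) yields (13). Schedule (10) adds $(4\sin\sigma,0)$ to the target's scaled eccentricity vector in each revolution. Its perigee is therefore at $u=0$, and equality holds.

Finally, $N_0=u+O(u^3)$ for $u\ge0$. Both equations in (12) then give $\sigma_\pm^2=4\pi\varepsilon(1+O(\varepsilon))$, which proves (14). ∎

The last term of (13) stays bounded as long as the ROE do. Neither a longer return period nor a wider bounded formation can therefore raise the long-term rate above $\eta^*$.

### 3.3 Maneuver strategy with limited propellant

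Let $m=\langle|w|\rangle/\varepsilon$ be the chaser's mean thrust acceleration in units of $\alpha$. Schedule (10) has $m$ of order $\varepsilon^{-1/2}$, so it is useful to know what a smaller budget allows.

For $1/(1+\varepsilon)\le m\le\sigma_+/(\pi\varepsilon)$, use two burns of constant direction and half-width $\omega$, centered at $\pm u_1$, and irradiate at all other times:

$$
\omega=\frac{\pi\varepsilon m}2,\quad w_B=\frac{1-\varepsilon m}m,\quad
w_R=\pm\sqrt{1-w_B^2},\quad\cot u_1=\frac{m|w_R|}2. \tag{16}
$$

The upper limit on $m$ is equivalent to $u_1\ge\omega$, so the burns do not overlap. Here $g_T+1$ equals $1/(\varepsilon m)$ on the burns and zero elsewhere. Over $[0,\pi]$, the change in $\delta a$ is thus zero, and the change in $\delta e_x$ is

$$
\frac{2\sin\omega}{\varepsilon m}\,(2\cos u_1-m|w_R|\sin u_1)=0.
$$

The schedule is symmetric, hence closed. From a circular orbit it achieves

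$$
\eta=1-\varepsilon m+\frac2\pi\sin\omega\cos u_1. \tag{17}
$$

**Theorem 2.** *Fix $m>1$. In the near-circular model with a circular initial orbit, the supremum of $\eta$ over closed schedules with $\langle|w|\rangle\le\varepsilon m$ is, as $\varepsilon\to0$,*

$$
1-\varepsilon m\left(1-\sqrt{\frac{m^2-1}{m^2+3}}\right)+O(\varepsilon^{4/3}). \tag{18}
$$

*Proof.* Put $c_0=\sqrt{(m^2-1)/(m^2+3)}$ and $z_0=1-c_0$. In (16), $\cos u_1=c_0+O(\varepsilon)$, so (17) attains (18).

For the converse, choose $k$ by $1+k=(1+3c_0^2)/(4c_0)\ge\sqrt3/2$. Substitution gives

$$
mN_k(z_0)=2(1+k),\qquad N_k(z_0)\,\frac{dN_k}{dz}(z_0)=\frac1{c_0}.
$$

By (9), $N_k$ lies below its tangent line $A+Bz$ at $z_0$. Here $B>0$, $A\ge N_k(0)\ge0$, and $m(A+Bz_0)=2(1+k)$.

Let $L=\langle\gamma z\rangle$, so that $\eta\le1-L$. Averaging (7) gives

$$
2\varepsilon\big(1+k-L-k\langle\gamma\rangle\big)\le\langle|w|(A+Bz)\rangle\le A\varepsilon m+BL.
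$$

We may assume $L\le\varepsilon m$. Splitting the orbit at $|u|=\varepsilon^{1/3}$ then gives $\langle\gamma\rangle=O(\varepsilon^{1/3})$. Hence $L\ge\varepsilon mz_0-O(\varepsilon^{4/3})$. ∎

## 4. Minimum deorbit time in the two-body problem

### 4.1 Formulation

Fix an initial target orbit with $1<x_0\le y_0$. Let $\tau_0$ be the least time in which a free transfer reaches $x=1$. This is the optimum when the chaser is ignored. Let $e_f$ be the smallest final eccentricity among the optimal free transfers.

Both minima exist by Filippov's compactness theorem (Cesari, 1983). Indeed, (5) is affine in three moments of $\ell$, these range over a compact convex set, and the state stays in $K=\{1\le x\le y\le y_0\}$.

Now consider the unaveraged motion. The initial element differences $\delta_0$ in $(a,e_x,e_y,u)$ have $\delta a=0$. Let $T$ be the infimum of the times at which the target reaches $x=1$, over controls (1) that keep the separation at most $d$. The *low-thrust limit* is

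$$
\alpha\to0,\qquad d\to0,\qquad(\alpha+|\delta_0|)/d\to0,\qquad\varepsilon\text{ fixed}.
$$

Write $\tau^-(\varepsilon)$ and $\tau^+(\varepsilon)$ for the lower and upper limits of $\alpha T$.

**Theorem 3.** *For the fixed initial orbit, as $\varepsilon\to0$,*

$$
\tau^\pm(\varepsilon)=\tau_0+\big(C(e_f)+o(1)\big)\varepsilon^{5/2},\qquad
C(e)=\frac{2\pi^{3/2}}5\,\frac{(4-e)^{3/2}}{10+e+e^2}\Big(\frac{1+e}{1-e}\Big)^{7/4}. \tag{19}
$$

*The upper bound is attained with one laser arc and one throttled thruster arc per revolution, while the element differences stay within $O(\alpha)$ of $\delta_0$.*

The exponent improves because the optimal free transfer already turns the laser off near the perigee, in order to keep the apogee high. The chaser uses that gap at no cost until it becomes too narrow, shortly before the end.

Sections 4.2–4.4 prove the result for the averaged system, and Appendix B passes to the unaveraged one. Estimates are uniform on a fixed compact neighborhood of $K$. Subscripts $x$ and $y$ on $F,P,Q,h$ denote partial derivatives. Define

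$$
F=\langle P\rangle=\frac{h(5x+3y)}4,\qquad b=\frac{4aF_y}x,\qquad
\kappa=\frac{2\pi\sqrt a\,F}{x^2},\qquad\sigma_\varepsilon=\sqrt{\kappa\varepsilon}.
$$

At $x=1$, we have $a=1/(1-e)$ and $h=\sqrt{1+e}$, and

$$
F=\frac{ha(4-e)}2,\qquad\frac bF=\frac{10+e+e^2}{(1+e)(4-e)},\qquad
\frac{hx\kappa^{5/2}}{10\pi bF}=C(e). \tag{20}
$$

### 4.2 Control strategy

**Lemma 1.** *Every optimal free transfer uses a continuous gap $\sigma_0(s)$, with $\sigma_0(s)^2\ge c_1(\tau_0-s)$ for some $c_1>0$.*

*Proof.* System (5) is invariant under $(x,y,E)\mapsto(y,x,\pi-E)$. Sorting the two coordinates of a solution therefore gives another solution. Consequently, no solution reaches $x=1$ before $\tau_0$, even if the constraint $x\le y$ is dropped.

An optimal transfer thus minimizes $x(\tau_0)$ without state constraints. The maximum principle gives a costate $(-\xi,\zeta)$ with $\xi(\tau_0)=1$, $\zeta(\tau_0)=0$, and

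$$
\zeta'=-\xi\langle\ell P_y\rangle+\zeta\langle\ell Q_y\rangle.
$$

The control maximizes $\mathcal H=\langle\ell(\xi P-\zeta Q)\rangle$. This maximum is constant and equals the final value of $F$, which is positive.

On any final interval where $\xi>0$, backward integration gives $\zeta\ge0$, and hence $\xi\langle\ell P\rangle\ge\mathcal H$. Thus $\xi$ is bounded away from zero there, and the interval extends to $s=0$. Since $P_y\ge(h_y/h)P$ and $h_y>0$, backward integration now gives $\zeta\ge\text{const}\cdot(\tau_0-s)$.

The laser is off where $P/Q<\zeta/\xi$. The ratio

$$
\frac PQ=\frac{r+x}{r+y}\tan^2\frac E2
$$

increases strictly from $0$ to $\infty$ with $|E|$, and it is at most $\tan^2(E/2)$. Both claims follow. ∎

**Lemma 2.** *For small $\varepsilon$, any gap with $\kappa\varepsilon(1+\sqrt\varepsilon)\le\sigma^2\le\pi^2$ admits a symmetric thrust satisfying (6) with $|w|^2\le1-\sqrt\varepsilon$.*

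*Proof.* On the gap, take $w_B=\varepsilon p$ and $w_R=\varepsilon\rho\operatorname{sgn}E$ with constants $p,\rho$. By the identity $y^2P+x^2Q=4ahr^2$, Eq. (6) is solved by

$$
p=\frac{\int_\sigma^\pi r^2\,dE}{\int_0^\sigma r^2\,dE},\qquad
\rho\,\frac{x^2(1-\cos\sigma)}{\sqrt a}=\pi F-(1+p)\int_0^\sigma P\,dE.
$$

Hence $p=O(1/\sigma)$ and $\rho=\kappa/\sigma^2+O(1)$. Therefore

$$
|w|^2=(\kappa\varepsilon/\sigma^2)^2+O(\varepsilon^2/\sigma^2)\le(1+\sqrt\varepsilon)^{-2}+O(\varepsilon)\le1-\sqrt\varepsilon.\qquad∎
$$

### 4.3 Terminal phase

**Lemma 3.** *Fix $\Lambda>0$. From a state in $K$, let $X_0$ and $X_\varepsilon$ be the infima of $x$ after a time $S\le\Lambda\varepsilon$, over free and formation transfers respectively. With coefficients evaluated at the starting state,*

$$
X_\varepsilon-X_0=\frac{hx\,\sigma_\varepsilon^5}{10\pi b}\,\Psi(\theta)+O(\varepsilon^3), \tag{21}
$$
$$
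\theta=\min\Big\{1,\frac{bS}{\sigma_\varepsilon^2}\Big\},\qquad
\Psi(\theta)=\frac{10\theta-15\theta^2+8\theta^{5/2}}3.
$$

*Let $v$ be the time to go. The value $X_\varepsilon$ is attained within $O(\varepsilon^3)$ by the gap $\max\{\sigma_\varepsilon(1+\sqrt\varepsilon),\sqrt{bv}\}$ and the thrust of Lemma 2.*

*Proof.* **Expansion.** The state changes by $O(\varepsilon)$. Freezing it therefore changes $P$ and $Q$ by factors $1+O(\varepsilon)$, uniformly in $E$.

Let $(\Delta x,\Delta y)=O(\varepsilon)$ be the deviation from the solution with $\ell\equiv1$, and let $\bar x$ be the final value of $x$ on that solution. With frozen coefficients,

$$
\Delta y'=\langle\gamma Q\rangle+O(\varepsilon),\qquad
\Delta x'=(1+O(\varepsilon))\langle\gamma P\rangle-F_x\Delta x-F_y\Delta y+O(\varepsilon^2).
$$

A first integration gives $\sup|\Delta x|=O(\int\langle\gamma P\rangle\,dv+\varepsilon^2)$. Substituting back gives

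$$
x(S)=\bar x+\int_0^S\langle\gamma(P-vF_yQ)\rangle\,dv+O(\varepsilon)\int_0^S\langle\gamma P\rangle\,dv+O(\varepsilon^3). \tag{22}
$$

Near the perigee, $P=hxE^2+O(E^4)$ and $Q=4ha+O(E^2)$. A gap $\sigma(v)=O(\sqrt\varepsilon)$ therefore yields

$$
x(S)=\bar x+\int_0^S\phi(\sigma(v),v)\,dv+O(\varepsilon^3),\qquad
\phi(\sigma,v)=\frac{hx}\pi\Big(\frac{\sigma^3}3-bv\sigma\Big). \tag{23}
$$

**Bound for arbitrary controls.** For a formation transfer, the first equation of (6) and $|w|\le\gamma$ imply

$$
\langle\gamma|E|\rangle\ge\frac{\sigma_\varepsilon^2}{2\pi}-O(\langle\gamma P\rangle)-O(\varepsilon^2). \tag{24}
$$

Apply (24) with a multiplier $hx\nu$, where $0\le\nu\le\sigma_\varepsilon$. For free transfers take $\nu=0$. The combined integrand in (22) is then at least

$$
\frac{hx\nu\sigma_\varepsilon^2}{2\pi}
+\Big\langle\gamma\big[(1-O(\sqrt\varepsilon))P-vF_yQ-hx\nu|E|\big]\Big\rangle-O(\varepsilon^{5/2}).
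$$

Because $P\ge\text{const}\cdot E^2$, the square bracket can be negative only for $|E|=O(\sqrt\varepsilon)$. There it equals $hx(E^2-bv-\nu|E|)+O(\varepsilon^{3/2})$. The integrand is thus at least

$$
\frac{hx}\pi\left[\frac{\nu\sigma_\varepsilon^2}2+\int_0^\infty\min\{0,\,E^2-bv-\nu E\}\,dE\right]-O(\varepsilon^2).
$$

For $\nu=0$, the main term is $\phi(\sqrt{bv},v)$. For $bv<\sigma_\varepsilon^2$ and $\nu=\sigma_\varepsilon-bv/\sigma_\varepsilon$, the quadratic is negative exactly on $(0,\sigma_\varepsilon)$, and the main term is $\phi(\sigma_\varepsilon,v)$.

**Attainment.** By (23), the gap $\sqrt{bv}$ attains the free bound. The gap in the statement is feasible by Lemma 2 and attains the formation bound, since its factor $1+\sqrt\varepsilon$ changes $\phi$ by only $O(\varepsilon^2)$. The two bounds differ by

$$
\frac{hx}\pi\int_0^{\theta\sigma_\varepsilon^2/b}\Big[\frac{\sigma_\varepsilon^3}3-bv\sigma_\varepsilon+\frac23(bv)^{3/2}\Big]dv,
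$$

which is the main term of (21). ∎

### 4.4 Proof of Theorem 3

Take an optimal free transfer with final eccentricity $e_f$. Choose $\Lambda$ so that $c_1\Lambda\ge2\kappa$ and $b\Lambda\ge\kappa$ throughout $K$. For $S=\Lambda\varepsilon$, Lemma 3 then has $\theta=1$ and $\Psi=1$.

**Upper bound.** By Lemmas 1 and 2, the chaser can follow this transfer until $s=\tau_0-\Lambda\varepsilon$. From that state, $X_0\le1$. By (20) and Lemma 3, a formation transfer therefore has

$$
x(\tau_0)\le1+FC(e_f)\varepsilon^{5/2}+O(\varepsilon^3).
$$

Continue with the final gap, for which $x'=-F+O(\varepsilon)$. The perigee reaches 1 by the time $\tau_0+C(e_f)\varepsilon^{5/2}+O(\varepsilon^3)$. The path respects $y\ge x$, since a gap gives $(y-x)'=4ha\langle\gamma\cos E\rangle\ge0$ at $y=x$.

**Lower bound.** Let a formation transfer reach $x=1$ at time $\tau$ with eccentricity $e$. Apply Lemma 3 to its last $\Lambda\varepsilon$ units of time, for which $X_\varepsilon\le1$. Replacing that part by a free transfer gives

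$$
x(\tau)\le1-FC(e)\varepsilon^{5/2}+O(\varepsilon^3).
$$

On this part $|x'|\le F+O(\varepsilon)$, and the modified transfer cannot cross $x=1$ before $\tau_0$. Hence

$$
\tau\ge\tau_0+C(e)\varepsilon^{5/2}-O(\varepsilon^3). \tag{25}
$$

Only transfers with $\tau\to\tau_0$ need be considered. By compactness, their limits are optimal free transfers, so $\liminf e\ge e_f$. The function $C$ is increasing on $[0,1)$, because

$$
\frac{d\log C}{de}=\frac7{2(1-e^2)}-\frac3{2(4-e)}-\frac{1+2e}{10+e+e^2}>0.
$$

Thus (25) matches the upper bound. Appendix B carries both bounds over to $\tau^\pm$. ∎

### 4.5 Shallow transfers

If $x_0-1=O(\varepsilon)$, the same two comparisons apply with $S$ equal to the whole duration. For a circular start, the least penalty in the averaged system is then

$$
\frac{8\pi^{3/2}}{25}\,\varepsilon^{5/2}\,\Psi(\theta)+O(\varepsilon^3),\qquad
\theta=\min\Big\{1,\frac{5(x_0-1)}{8\pi\varepsilon}\Big\}. \tag{26}
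$$

For small $\theta$, the main term divided by $\tau_0\sim(x_0-1)/2$ reduces to $(4\sqrt\pi/3)\varepsilon^{3/2}$, in agreement with (14). Equation (26) thus connects the exponents $3/2$ and $5/2$.

## 5. Numerical examples

### 5.1 Conditions

The parameters are those of Isobe et al. (2026a): two 150 kg spacecraft, an ablation force of 0.72 mN, a thrust of 10 mN, and $a=7578.14$ km. Then $\varepsilon=0.072$ and $\alpha/n^2=5.24$ m. Uninterrupted irradiation would lower the perigee by 65.9 m per revolution. The values below are evaluations of the formulas above, without orbit propagation.

### 5.2 Perigee lowering rate

Equation (12) gives $\sigma_-\approx0.8863$ and $\sigma_+\approx0.9233$. The corresponding values of $\eta$, which enclose $\eta^*$, are approximately 0.9645 and 0.9600. Strategy 2 of Isobe et al., the faster of their two, has $\eta=1/2+1/\pi$.

**Table 1.** Performance in the near-circular model.

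| Schedule | Laser duty | $m$ | $\eta$ | Drop per revolution [m] |
|---|---|---|---|---|
| Strategy 2 of Isobe et al. | 0.50 | 0.89 | 0.818 | 53.9 |
| Bound (8), along-track thrust | – | – | 0.933 | 61.4 |
| Schedule (16) | 0.93 | 1 | 0.941 | 62.0 |
| Schedule (16) | 0.86 | 2 | 0.952 | 62.7 |
| Schedule (16), burns joined at perigee | 0.71 | 4.08 | 0.960 | 63.2 |
| Bound for all closed schedules | – | – | 0.9645 | 63.5 |

The optimum exceeds Strategy 2 by between 17% and 18%. The schedule with $m=1$ already gains 15% and uses slightly less propellant per meter of perigee drop.

### 5.3 Operational cost

The last few percent are expensive in both propellant and space. By (2), the maneuvers displace the target along-track at the apogee by

$$
\frac\alpha{n^2}\int_0^\pi\big[(4\sin u-3(\pi-u))g_T-2(1+\cos u)g_R\big]du.
$$

This is about 28, 69, and 178 m for the three schedules (16) in Table 1. The fastest of them is therefore unsuited to the 100 m stand-off of Isobe et al. without a redesign of the formation.

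The gains also require more laser time. If the duty is capped at one half, (3) shows that the half-orbit arc about the apogee is already optimal.

For a perigee descent from 1200 km to 300 km, (26) gives $\theta\approx0.37$. This suggests that the $\varepsilon^{5/2}$ regime begins at a thrust of roughly 27 mN. That figure is only indicative, since the remainder in (26) has not been bounded numerically.

## 6. Conclusions

This paper determined the cost of exclusive laser and thruster operation for planar, unperturbed perigee lowering with uncapped laser time. In the near-circular model with $\varepsilon\le1/8$, the optimum places all thrust in one arc about the perigee. Steering reduces the loss from order $\varepsilon$ to order $\varepsilon^{3/2}$. For a fixed propellant budget $m>1$, two burns of constant direction are optimal to first order.

For a fixed two-body transfer in the low-thrust limit, the optimal laser schedule leaves enough time for the chaser except in a short terminal phase. That phase produces the sharp penalty $C(e_f)\varepsilon^{5/2}$. Drag, oblateness, eclipses, and a prescribed finite laser range remain to be incorporated.

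## Appendix A. Solution of the closure equations

At $\sigma=\sigma_+$, the constant components

$$
w_B=\frac{\varepsilon(\pi-\sigma)}\sigma,\qquad w_R=\frac{2\pi\varepsilon\cot(\sigma/2)}\sigma \tag{A.1}
$$

form a unit vector and satisfy (11) on $(0,\sigma)$. Since $w_R\sin u+2zw_B\le N_0$, it follows that $\sigma_-\le\sigma_+$.

At $\sigma=1.19$, the square bracket in (12) is less than $90.1$, and $90.1/64<1.19^2$. Thus $\varepsilon\le1/8$ gives $\sigma_+<1.19$. In particular, every $\sigma\le\sigma_+$ satisfies

$$
1-\cos\sigma<\tfrac23,\qquad\tan^2(\sigma/2)<0.46<2\sqrt3-3. \tag{A.2}
$$

For $\sigma\in[\sigma_-,\sigma_+]$, let $I(\sigma,k)=\int_0^\sigma2(z+k)N_k^{-1}du$. This function is continuous, and strictly increasing in $k$. By (A.2), $2z/N_0=2N_0/(3z+2)\ge N_0/2$. Hence

$$
I(\sigma,0)\ge\varepsilon(\pi-\sigma+\sin\sigma)>\varepsilon(\pi-\sigma).
$$

At $k=k_0$, we have $N_k=2-\sqrt3\cos u$, and

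$$
I(\sigma,k_0)=\frac2{\sqrt3}\Big[\sigma-\arctan\Big((2+\sqrt3)\tan\frac\sigma2\Big)\Big]<0.
$$

The sign follows from (A.2) and the double-angle formula for the tangent. The first equation of (11) therefore has a unique solution $k(\sigma)\in(k_0,0)$, and this solution is continuous in $\sigma$.

Let $J(\sigma)$ be the left side minus the right side of the second equation of (11), with $k=k(\sigma)$. The Cauchy–Schwarz inequality gives $J(\sigma_-)\le0$. At $\sigma_+$, the direction (10) maximizes $w_R\sin u+2(z+k)w_B$ pointwise and has the same $\int w_B\,du$ as (A.1). Hence $J(\sigma_+)\ge0$. The intermediate value theorem supplies the required $\sigma$. ∎

## Appendix B. Passage to the unaveraged motion

Here $\varepsilon$ is fixed, and $o(\cdot)$ refers to the low-thrust limit. With $q=(a,e_x,e_y)$ and the mean argument of latitude $u$, the exact Gauss equations have the form

$$
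\dot q=G(q,u)f,\qquad\dot u=n(a)+G_0(q,u)f.
$$

The coefficients are smooth for $e<1$ and periodic in $u$.

**Lower bound.** Consider admissible motions whose scaled durations converge to a finite limit. By (4), the target's $x$ and $y$ do not increase, so it remains in $K$. The relative position is at most $d$, and the relative acceleration is $O(d+\alpha)$. Taylor's formula on unit time intervals shows that the relative velocity is also $O(d+\alpha)$. The two spacecraft therefore have the same elements up to $o(1)$.

Let $V(q)\subset\mathbb R^6$ be the set of pairs of averaged rates of $q$, for the target and the chaser, produced by controls (1). It is compact, convex, and continuous in $q$. Over each revolution, the pair of difference quotients with respect to $s=\alpha t$ lies within $o(1)$ of $V(q)$.

The interpolated paths are uniformly Lipschitz, so a subsequence of both converges to one path $q(s)$. Limits of approximate solutions of an inclusion with such a right-hand side are solutions (Aubin and Cellina, 1984, Section 1.4). Hence $(q',q')\in V(q)$ almost everywhere.

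Where $e>0$, this gives (5)–(6). On the set where $e=0$, the eccentricity vector has zero derivative almost everywhere, so the same equations hold with $E=u$. The finitely many control moments involved can be chosen measurably by Filippov's selection lemma. The limit is thus a formation transfer, and the lower bound of Section 4.4 applies to $\tau^-$.

**Upper bound.** Take the formation transfer of Section 4.4, continued slightly past $x=1$. Its gap is piecewise continuous and bounded away from zero. Its controls are symmetric, so the apse line stays fixed. Write the path as $\bar q(s)$ with $e_y=0$.

Both spacecraft coast until the target reaches $u=0$. This preserves $\delta_0$, because $\delta a=0$. On the revolution starting at time $t_j$, apply the controls belonging to $s=\alpha t_j$, expressed as functions of the target's $u$. The target then follows an Euler scheme for its averaged equation, with local error $O(\alpha^2)$. By Gronwall's inequality, it converges uniformly to $\bar q$.

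It remains to keep the chaser in formation. Suppose that the element differences at $t_j$ are $\delta_0+\varrho_j$ with $|\varrho_j|\le c_2\alpha$. During the revolution they stay within $O(\alpha)$ of $\delta_0$, and

$$
\delta\dot q=G(f_t-f_c)+o(\alpha),\qquad
\delta\dot u=\frac{dn}{da}\,\delta a+G_0(f_t-f_c)+o(\alpha). \tag{B.1}
$$

Here $f_t$ and $f_c$ are the accelerations (1), and the coefficients are evaluated on the Kepler orbit $\bar q(\alpha t_j)$.

In the linear part of (B.1), the nominal controls produce no net change:

- The changes in $\delta a$ and $\delta e_x$ vanish by (6).
- The rate of $\delta e_y$ is odd in $u$, so its change vanishes.
- The induced $\delta a$ is odd and periodic, and $G_0(f_t-f_c)$ is odd. Hence the change in $\delta u$ vanishes.

The linear system is the linearized Kepler problem written in elements. It is controllable on every interval, since both acceleration components are inputs. By compactness, a thrust correction of size $O(|\varrho_j|)$ on a fixed subinterval of the gap cancels the effect of $\varrho_j$ at $t_{j+1}$.

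For sufficiently small $c_2$, this correction fits within the thrust margin of Lemma 2. Then $\varrho_{j+1}=o(\alpha)$ uniformly in $j$, which closes the induction. The separation remains $O(|\delta_0|+\alpha)$, and so is eventually below $d$. The upper bound of Section 4.4 therefore applies to $\tau^+$. ∎
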